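# Undecidability in the Reward Learning Lattice

Claude

*Autonomous unpublished manuscript*

## Abstract

Reward functions are often learnt from comparisons between trajectories. Before collecting such data, one would like to know whether it can determine optimal behaviour. Skalse et al. (2023) characterise the ambiguity of most common data sources exactly. For noiseless trajectory comparisons they obtain only a bound, and ask for an exact characterisation. We prove limits on what such a characterisation can achieve. For every rational discount rate, and rewards linear in three features, deciding whether noiseless comparisons determine optimal behaviour in a given finite environment is $\Pi^1_1$-complete. In particular, no criterion expressible in first-order arithmetic decides it. Three is the least number of features for which this holds. It is also undecidable whether the reward is identified up to scale, or so ambiguous that almost all value can be lost. No computable function bounds the length of the trajectories that must be compared. For discount rates of at least $0.9$, undecidability and $\Pi^1_1$-completeness extend to unrestricted reward functions learnt in four environments and used in a fifth.

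## 1 Introduction

A popular way to specify a sequential task is to ask a person which of two behaviours is better, and to fit a reward function to the answers (Christiano et al., 2017). Different reward functions may agree on every such question. This is harmless if they also agree on what to do. In a stochastic environment they need not, because a ranking of outcomes does not say which gambles are worth taking.

Skalse et al. (2023) organise these issues with a partial order. For functions $f$ and $g$ of the reward, $f\preceq g$ means that $f(R)=f(R')$ implies $g(R)=g(R')$. If $f$ is a data source and $g$ an application, this says that $g$ tolerates the ambiguity of $f$. They compute much of the resulting *reward learning lattice* by finding the exact invariances of $Q$-functions, policies, return labels and Boltzmann comparisons.

Noiseless comparisons are the exception. Their Theorem 3.11 shows that the order of trajectories is invariant to positive scaling, to potential shaping that is constant on initial states, and to changes on unreachable transitions. It does not exclude further invariances. They leave open the exact invariances and the effect of limiting trajectory length (their §5.1), as well as the effect of linear reward classes (their Appendix E.3).

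We show that this part of the lattice cannot be computed. Whether noiseless comparisons determine optimal behaviour over a linear reward class is $\Pi^1_1$-complete (§3.1), which matches the upper bound obtained from the definition of $\preceq$. The problem stays undecidable when the only alternatives are exact identification and nearly total loss of value (§3.2). Consequently, the decisive comparisons can be uncomputably long (§3.3). When data from several environments are combined, the linear class can be replaced by the space of all reward functions (§4.1).

### 1.1 Related Work

The ambiguity of rewards has been studied for demonstrations (Ng and Russell, 2000; Cao et al., 2021; Skalse and Abate, 2024) and for data from several environments (Amin et al., 2017; Larian et al., 2026). Knox et al. (2022) give examples in which noiseless comparisons of returns fail to determine the optimal policy. We show that the environments in which such failures occur cannot be recognised. We know of no earlier undecidability result for this question.

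There are also positive results. Marklund and Van Roy (2024) recover preferences over lotteries from noiseless choices in the undiscounted limit. Cardinal uniqueness of utility is known for sufficiently patient agents choosing among discrete consumption streams (*Consumption Smoothing and Discounting*, listed in the references). Both rest on the idea that alternation over time can replace randomisation (see also Fudenberg and Maskin, 1991). Lemma D.1 uses the same idea.

Whether a rational number is a discounted sum over a given alphabet is the *target discounted-sum problem*, whose decidability is open (Boker et al., 2015; Bertrand et al., 2026). We do not settle it. Our hardness comes from quantifying over the unknown reward.

The closest techniques are those of Dube (1993) and Jolivet and Kari (2014), who prove undecidability for self-affine sets by reading digit expansions with automata. Their automata gain power by reading different coordinates at different speeds, which a single discount rate does not allow. We instead store a computation in an unknown weight, and use discounting to shift its digits against themselves. This is similar in spirit to the $\Pi^1_1$-completeness of Presburger arithmetic with a free unary predicate (Halpern, 1991). We reduce from the recurrence problem of Harel et al. (1983).

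### 1.2 Preliminaries

An *environment* $(\mathcal S,\mathcal A,\tau,\mu_0,\gamma)$ has finite state and action sets, a transition distribution $\tau$, an initial distribution $\mu_0$ and a discount rate $\gamma\in(0,1)$. All its numbers are rational. A *reward function* is a map $R:\mathcal S\times\mathcal A\times\mathcal S\to\mathbb R$.

A *trajectory* is an infinite sequence of consecutive transitions of positive probability, starting in the support of $\mu_0$. A *prefix* is a finite initial part of a trajectory. The return of either is $G=\sum_t\gamma^tR(s_t,a_t,s_{t+1})$.

The *value* of a policy is its expected return, and an *optimal* policy maximises value. We write $\pi_\star$ for the policy that is uniform on the maximisers of the optimal $Q$-function in every state, and $\Delta_\star$ for its trajectory distribution.

A set of integers is *arithmetical* if it is definable with quantifiers over integers only. It is $\Pi^1_1$ if it is definable by universal quantifiers over reals followed by an arithmetical condition, and $\Sigma^1_1$ if its complement is $\Pi^1_1$. Completeness refers to many-one reductions. No $\Pi^1_1$-complete set is arithmetical (Rogers, 1967).

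## 2 Framework

### 2.1 Decision Problems in the Lattice

An *instance* is an environment with a feature map $\phi:\mathcal S\times\mathcal A\times\mathcal S\to\mathbb Q^d$. Each $\theta\in\mathbb R^d$ gives a reward function $\theta\cdot\phi$. The return of $\xi$ is then $\theta\cdot\phi(\xi)$, where $\phi(\xi)$ is its discounted feature sum. We write $\theta\sim\theta'$ if the two returns order all trajectories in the same way, including ties.

**Definition 2.1.** An instance is *sufficient* if $\theta\sim\theta'$ implies that $\theta$ and $\theta'$ have the same $\Delta_\star$. It is *identifiable* if $\theta\sim\theta'$ implies $\theta'=c\theta$ for some $c>0$.

Sufficiency is the lattice relation $\preceq$ between the noiseless trajectory order and $\Delta_\star$, restricted to the linear class. We also need a notion of severe failure.

**Definition 2.2.** Let $0<\varepsilon<1$. Two weight vectors *$\varepsilon$-conflict* if both give all trajectories nonnegative return, both have positive optimal value, and every optimal policy for either obtains at most $\varepsilon$ times the optimal value under the other.

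Each exact characterisation of Skalse et al. is a first-order condition, over the real field, on a pair of reward functions. The relation $\preceq$ between any two objects that they characterise exactly is therefore decidable, on any instance (Tarski, 1951). Our results should be read against this baseline.

### 2.2 Rulers and Probes

All our lower bounds use one construction. Suppose the weights are $(1,x,y)$, and read the digits of $x$ as a purported computation of a Turing machine.

A *ruler* is a family of trajectories whose returns fill an interval, apart from holes placed by a finite automaton. A *probe* is a trajectory that collects $x$ at two different times, together with a small multiple of $y$. The digits of its return show two shifted copies of the computation, which the automaton can check against each other.

If the computation contains a mistake, some probes land on the solid part of a ruler, and the resulting ties reveal $x$ and $y$. If it is correct forever, every probe involving $y$ lands in a hole, and $y$ stays hidden. A single gamble makes $y$ matter for the optimal policy.

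## 3 Limits of Noiseless Comparisons

We now state the results for linear reward classes. Proofs are in Appendices B and C.

### 3.1 Ambiguity Tolerance

**Theorem 3.1.** *The set of sufficient instances is $\Pi^1_1$. For every fixed rational $\gamma\in(0,1)$, it is $\Pi^1_1$-complete among instances with three features, one initial state, and only one state-action pair with a random successor. The same holds with $\pi_\star$ in place of $\Delta_\star$.*

This excludes more than algorithms. Any criterion that quantifies over prefixes, cycles, rational rewards and integers, with any fixed number of alternations, is arithmetical. Every such criterion is therefore wrong on some instance. For example, some insufficient instance has no witnessing pair $\theta,\theta'$ with computable coordinates, since having such a pair is an arithmetical property.

The number of features cannot be reduced.

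**Proposition 3.2.** *For instances with at most two features, sufficiency is arithmetical. More precisely, it is $\Pi^0_2$.*

### 3.2 Identifiability

The hard instances of Theorem 3.1 turn on a reward function that is exactly indifferent between two actions. Undecidability itself does not depend on such borderline cases.

**Theorem 3.3.** *Fix rational $\gamma,\varepsilon\in(0,1)$. From a deterministic Turing machine $M$, one can compute an instance with discount rate $\gamma$ and three features such that:*

1. *if $M$ halts on the blank tape, the instance is identifiable, and comparisons of prefixes alone determine $\theta$ up to positive scaling;*
2. *otherwise, two $\varepsilon$-conflicting weight vectors agree on all comparisons among trajectories and prefixes.*

In the first case, the invariances listed in Theorem 3.11 of Skalse et al. are the only ones within the class. In the second case they are not, since they preserve optimal policies. It is thus undecidable whether their bound is tight on a given instance.

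### 3.3 Trajectory Length

Boltzmann comparisons of fragments of length at most one already reveal the reward of every possible transition (Skalse et al., 2023, proof of Theorem 3.8). Noiseless comparisons of prefixes admit no computable length bound.

**Corollary 3.4.** *Fix rational $\gamma,\varepsilon\in(0,1)$ and a computable $f:\mathbb N\to\mathbb N$. There is a three-feature instance with discount rate $\gamma$, of some description length $n$, with both of the following properties. Comparisons of prefixes determine every $\theta$ up to positive scaling. Yet two $\varepsilon$-conflicting weight vectors agree on all comparisons of prefixes of length at most $f(n)$.*

## 4 Additional Results

### 4.1 Combining Environments and Transfer

Skalse et al. (2023, §4) suggest pooling data from several environments, and also consider using a reward outside the environment in which it was learnt. In this setting, our lower bounds need no features.

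A *transfer problem* consists of environments $E_0,\dots,E_4$ that differ only in $\tau$. Its *data* are the trajectory orders in $E_1,\dots,E_4$. The reward ranges over all functions $\mathcal S\times\mathcal A\times\mathcal S\to\mathbb R$.

**Theorem 4.1.** *Fix a rational $\gamma\in[9/10,1)$, and consider transfer problems with two actions and one initial state.*

1. *Deciding whether the data determine $\Delta_\star$ in $E_0$ is $\Pi^1_1$-complete.*
2. *From a deterministic Turing machine $M$, one can compute a transfer problem with the following property. If $M$ halts on the blank tape, the data determine the trajectory returns of $E_0$ up to a positive affine transformation. Otherwise, two reward functions have the same data but opposite, nontrivial orders on the policies of $E_0$.*

The proof, in Appendix D, uses three environments to emulate a linear class. A reward that violates the intended linear equations creates a ruler of its own, and its returns in $E_0$ are then identified.

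### 4.2 Fragments and Trajectories

Figure 3 of Skalse et al. contains an arrow from the noiseless order of finite fragments to that of trajectories. We do not use this arrow when passing between prefixes and trajectories, because it can fail at ties.

**Example 4.2.** Take one state, actions $a,b,c$, and $\gamma=1/4$. Consider the rewards $(0,1,3)$ and $(0,2,3)$. Under both, the return of a fragment is a terminating base-4 expansion. Both therefore order fragments lexicographically, after padding with $a$. However, the trajectory $accc\cdots$ has return $1$ under both, whereas $baaa\cdots$ has return $1$ under the first and $2$ under the second.

## 5 Discussion

### 5.1 Limitations and Future Work

Our results concern the worst case. The environments are engineered, and the comparisons are exact at arbitrarily fine scales. Useful characterisations may still exist for typical rewards or well-connected environments.

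We restrict the reward class in §3, and use several environments in §4.1. We do not know whether sufficiency is decidable for unrestricted rewards in a single environment. We also leave open its decidability with two features, and its complexity when the compared fragments may start in any state.

### 5.2 Conclusion and Implications

For the data sources that Skalse et al. characterise exactly, one can check mechanically whether the data suit an application. For noiseless comparisons, no general check exists once rewards are linear in features or data are pooled across environments. General guarantees for these methods therefore need assumptions on the environment or the reward, or cardinal information such as a known noise model.

## A Directory of Results

| Question | Rewards | Answer | Proof |
|---|---|---|---|
| Sufficiency | Linear, $d\ge3$ | $\Pi^1_1$-complete | C.1, C.2 |
| Sufficiency | Linear, $d\le2$ | In $\Pi^0_2$ | C.1 |
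| Identification or $\varepsilon$-conflict | Linear, $d=3$ | Undecidable | C.2 |
| Prefix length needed | Linear, $d=3$ | No computable bound | C.2 |
| Transfer from four environments | Unrestricted | $\Pi^1_1$-complete | D |

## B Properties of Checkers, Rulers and Probes

### B.1 Checkers

Let $k\ge2$, $\Sigma=\{0,\dots,k-1\}$ and $K=k^2$. Extend each word $w=w_1w_2\cdots\in\Sigma^\omega$ by $w_0=1$ and $w_i=0$ for $i<0$. For $n\ge1$, the *$n$-th overlay* of $w$ is the word

$$w^{(n)}_i=w_i+k\,w_{i-n}\in\{0,\dots,K-1\},\qquad i\ge1.$$

Its $i$-th letter encodes an *upper track* $w_i$ and a *lower track* $w_{i-n}$. We put $w^{(\infty)}=w$.

A *checker* is a deterministic finite automaton over $\{0,\dots,K-1\}$ with a partial transition function $\delta$. It *accepts* a finite or infinite word if it can read the word without getting stuck. A word $w\in\Sigma^\omega$ *passes* if $w^{(n)}$ is accepted for all $n\ge1$. In that case $w^{(\infty)}$ is accepted too, because it agrees with $w^{(n)}$ before position $n$. Call $w$ *endless* if it has infinitely many nonzero letters.

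We use the following theorem of Harel et al. (1983). It is $\Sigma^1_1$-complete to decide whether a nondeterministic Turing machine has an infinite run from the blank tape that visits a designated state $q_*$ infinitely often.

**Lemma B.1.**

1. *From a deterministic Turing machine, one can compute a checker that has a passing word if and only if the machine never halts on the blank tape.*
2. *It is $\Sigma^1_1$-hard to decide whether a checker has an endless passing word.*

*Proof.* Use a one-way infinite tape. Write a configuration $c_j$ reached after $j$ steps as its first $j+1$ cells, with the state attached to the scanned cell. This is a word over a finite alphabet $\Gamma$. The successor relation $c\vdash c'$ has $|c'|=|c|+1$. A finite automaton can check it by reading $c$ and $c'$ in parallel, even if $c'$ is delayed by one position.

Identify $\Sigma$ with the disjoint union $\{0,1,\#\}\cup\Gamma$. A *block* is a maximal factor of $w$ over $\Gamma\cup\{\#\}$. The *history* of a run is $\#c_0\#c_1\#\cdots$, ending in $\#$ if the run is finite.

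We specify checkers by rules. For each rule below, the violations are witnessed by a regular set of finite prefixes of the overlay. Determinising, and getting stuck at the first witness, gives a checker.

- **(R1)** Every block of the upper track begins with $\#c_0\#c\#$, where $c_0\vdash c$.
- **(R2)** Suppose that, from a common position, the lower track reads $\#a\#a'\#$ and the upper track reads $\#b\#$, where $a,a',b\in\Gamma^*$ and $|b|=|a|+1$. Then the upper track continues either with $0$, or with $b'\#$ where $a'\vdash b'$.

If all overlays obey these rules, every block is a history. Indeed, suppose a block begins with $\#c_0\#\cdots\#c_j\#$, where $j\ge1$. Take $n=|c_{j-1}|+1$. Then (R2) applies with $a=c_{j-1}$ and $a'=b=c_j$. The block therefore ends, or continues with a successor of $c_j$.

Conversely, suppose all blocks are histories of initial parts of one run, each with at least one step, and each finite block is followed by $0$. Then (R1) holds. So does (R2), because lengths force $a=c_{j-1}$ and $a'=b=c_j$ for some $j$.

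For part 1, add the rule that the upper track contains neither $0$ nor $1$. The passing words are then exactly the histories of infinite runs.

For part 2, add the following rules instead.

- **(R3)** On the upper track, occurrences of $1$ and blocks alternate, starting with a $1$ and ignoring zeros. The last configuration of each finite block has state $q_*$.
- **(R4)** If blocks begin at the same position on both tracks, the tracks agree while the lower block lasts. If the lower block ends, the upper block is strictly longer.
- **(R5)** Suppose $w_n=1$, and the next block of the upper track begins at position $s$. Then no block of the lower track begins at a position greater than $s$ within this upper block.

An automaton can check (R5), since $n$ is the first position at which the lower track is nonzero.

Suppose $w$ passes and is endless. By (R3), each block is the first one after some letter $w_n=1$. If it begins at $s$, then the lower track of $w^{(n)}$ has a block beginning at $s+n$. By (R5), the block has length at most $n$. Thus all blocks are finite, and by (R3) there are infinitely many. Apply (R4) with $n$ equal to the distance between the starts of consecutive blocks. This shows that each block is a proper prefix of the next. Their union is the history of a run that visits $q_*$ infinitely often.

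Conversely, take such a run. Let $B_1,B_2,\dots$ be the histories of its initial parts of positive length that end in state $q_*$. Choose $n_i\ge|B_i|$ successively, at least two positions beyond the end of the previous block. Write $1$ at position $n_i$, write $B_i$ from position $2n_i+1$, and write $0$ elsewhere. Rules (R1)–(R4) hold. Rule (R5) applies only when $n=n_i$. While the upper track reads $B_i$, the lower track then shows positions $n_i+1,\dots,n_i+|B_i|$ of $w$, which are all $0$. So this endless word passes. ∎

### B.2 Realisable Sets

Fix a rational $\gamma\in(0,1)$ and an integer $Y\ge4$, and put $H=2Y$. Choose an integer $L\ge3$ such that $\lambda=\gamma^L$ satisfies

$$K\lambda\le \tfrac14H^{-2}.\tag{1}$$

For a finite or infinite word $d$ over $\{0,\dots,K-1\}$, let $\operatorname{val}(d)=\sum_{i\ge1}d_i\lambda^i$. We have $0\le\operatorname{val}(d)\le(K-1)\lambda/(1-\lambda)\le K\lambda<1$. Hence $\operatorname{val}$ is injective on infinite words.

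Consider a finite rooted directed multigraph with edge labels in $\mathbb Q^3$, in which every vertex has an outgoing edge. A path from the root with labels $\ell_0,\ell_1,\dots$ has *sum* $\sum_t\lambda^t\ell_t$. The graph *realises* $X\subseteq\mathbb R^3$ if $X$ is the set of sums of infinite paths, and $X$ also contains the sum of every nonempty finite path. We identify $z\in\mathbb R$ with $(z,0,0)$.

**Lemma B.2.** *Segments with rational endpoints are realisable. Realisable sets are effectively closed under rational translations and finite unions.*

*Proof.* By copying the root, we may assume it has no incoming edges. To translate, add the translation vector to the labels leaving the root. To take a union, merge the roots.

For the segment $[0,1]p$, take an integer $r\ge1/\lambda$ and one vertex with loops labelled $(i/r)(1-\lambda)p$, for $0\le i\le r$. All sums lie in the segment. The intervals $(i/r)(1-\lambda)+\lambda[0,1]$ cover $[0,1]$, so by iteration every point of the segment is the sum of an infinite path. ∎

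### B.3 Rulers

For a checker $C$ and $\kappa\in\{H^{-1},H^{-2}\}$, define the *ruler*

$$Z(C,\kappa)=[0,1]\setminus\bigcup_{v}\Big(\operatorname{val}(v)+\lambda^{|v|}(\kappa,H\kappa)\Big).$$

The union is over all finite words $v$ accepted by $C$, including the empty word. The removed open intervals are the *holes*.

**Lemma B.3.**

1. *$Z(C,\kappa)$ contains $\operatorname{val}(v)$ and $\operatorname{val}(v)+\kappa\lambda^{|v|}$ for every accepted finite word $v$. It contains $\operatorname{val}(d)$ for every accepted infinite word $d$.*
2. *$Z(C,\kappa)$ is effectively realisable.*
3. *If $z\in[0,1)$ is not the value of an accepted infinite word, then $[z,z+\eta]\subseteq Z(C,\kappa)$ for some $\eta>0$ and one of the two values of $\kappa$.*

*Proof.* Let $Z_q$ be the ruler obtained by starting $C$ in state $q$. By induction on $|v|$, the hole of a word $v$ with first letter $a$ lies in $\lambda(a,a+1)$. The hole of the empty word lies in $(K\lambda,1)$. Therefore

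$$Z_q=F_q\cup\bigcup_{a:\ \delta(q,a)\text{ defined}}\lambda\big(a+Z_{\delta(q,a)}\big),\tag{2}$$

where

$$F_q=\{0\}\cup\big([K\lambda,1]\setminus(\kappa,H\kappa)\big)\cup\bigcup_{a:\ \delta(q,a)\text{ undefined}}\lambda[a,a+1].$$

Part 1 follows, because $0,\kappa\in F_q$ and rulers are closed.

For part 2, make each $q$ the root of a graph realising $F_q$, with no edges returning to $q$. Then add an edge labelled $\lambda a$ from $q$ to $\delta(q,a)$ whenever the latter is defined. By (2) and part 1, every path from $q$ has its sum in $Z_q$. Unfolding (2) expresses every point of $Z_q$ as the sum of an infinite path.

For part 3, let $z_0=z$ and let $q_0$ be the initial state. If $z_j\in\lambda[a,a+1)$ and $\delta(q_j,a)$ is defined, put $z_{j+1}=z_j/\lambda-a$ and $q_{j+1}=\delta(q_j,a)$. This process stops, since otherwise $z$ would be the value of an accepted infinite word.

When it stops, either $z_j\in\lambda[a,a+1)$ with $\delta(q_j,a)$ undefined, or $z_j\in[K\lambda,1)$. The two intervals $[\kappa,H\kappa)$ are disjoint. So in either case, for some $\kappa$, the set $F_{q_j}$ contains a nondegenerate interval with left endpoint $z_j$. Applying (2) $j$ times proves the claim. ∎

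### B.4 The Main Construction

Put $\lambda^\infty=0$. For $n,m\in\{1,2,\dots,\infty\}$, define the *probe*

$$p_\kappa(n,m)=(k\lambda^n,\ 1+k\lambda^n,\ \kappa\lambda^m).$$

For $w\in\Sigma^\omega$, the convention $w_0=1$ gives

$$(1,\operatorname{val}(w),y)\cdot p_\kappa(n,m)=\operatorname{val}(w^{(n)})+\kappa\lambda^my.\tag{3}$$

For each $\kappa$, the set of probes is realisable. The first edge has label $(0,1,0)$. Later vertices record which of $(k,k,0)$ and $(0,0,\kappa)$ have been used, and each later edge carries the sum of any subset of the unused vectors. Omitting $(k,k,0)$ realises the probes with $n=\infty$.

Let $C$ be a checker, and let $C_0$ be the checker accepting exactly the words over $\Sigma$. Put

$$\nu_1=(0,1,0),\quad\nu_2=(1,-2,0),\quad\nu_3=(0,0,1),\quad\nu_4=(Y,0,-1).$$

We use ten realisable sets:

- six *hinges* $[0,1]\nu_i\cup[0,1](-\nu_j)$, for $i<j$;
- two *digit tests* $Z(C_0,\kappa)\cup\{p_\kappa(\infty,m)\}_m$, one for each $\kappa$;
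- two *shift tests* $Z(C,\kappa)\cup\{p_\kappa(n,m)\}_{n,m}$, one for each $\kappa$.

Call them $X_1,\dots,X_{10}$, and define

$$X=\bigcup_{j=1}^{10}\big(X_j+(3jY,0,0)\big),\qquad\Theta=\{(1,x,y):0\le x\le\tfrac12,\ 0\le y\le Y\}.$$

For $\theta\in\Theta$ and $v\in X_j$, we have $|\theta\cdot v|\le Y$. So the values of $\theta$ on $X$ lie in $[2Y,31Y]$, and points from different parts of $X$ are ordered by their index $j$. Write $\theta\sim_X\theta'$ if the two linear functionals order $X$ in the same way.

**Lemma B.4.** *Suppose $\theta\sim_X\theta'$, and $\theta'$ is not a positive multiple of $\theta$. Then there are a passing word $w$, a sign $\sigma\in\{\pm1\}$, constants $c,c'>0$ and $y,y'\in[0,Y]$ such that*

$$\theta=\sigma c\,(1,\operatorname{val}(w),y),\qquad\theta'=\sigma c'\,(1,\operatorname{val}(w),y').$$

*If $w$ is not endless, then $\operatorname{sign}(y-1)=\operatorname{sign}(y'-1)$.*

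*Proof.* Comparing the ends of the hinges with $0$ shows that $\theta\cdot\nu_i$ and $\theta'\cdot\nu_i$ have the same sign for each $i$. The $\nu_i$ span $\mathbb R^3$, so if one of $\theta,\theta'$ vanished then both would. Hence both are nonzero.

Suppose $\theta\cdot\nu_i$ and $\theta\cdot\nu_j$ have strictly opposite signs. Then $\theta$ ties $s\nu_i$ with $-t\nu_j$ for some $s,t\in(0,1]$. So does $\theta'$, which gives

$$\frac{\theta'\cdot\nu_i}{\theta\cdot\nu_i}=\frac{\theta'\cdot\nu_j}{\theta\cdot\nu_j}.$$

If both signs occurred among the $\theta\cdot\nu_i$, all the defined ratios would therefore be equal, and $\theta'$ would be a positive multiple of $\theta$. So, after negating both vectors if necessary, all these products are nonnegative. The first coordinates are then positive. Rescale to get $\theta=(1,x,y)$ and $\theta'=(1,x',y')$ in $\Theta$.

We claim that each value $z=\theta\cdot p_\kappa(n,\infty)\in[0,1)$ occurring in a test is the value of an infinite word accepted by that test's checker. Note that $z$ does not depend on $\kappa$. If the claim failed, Lemma B.3(3) would give a $\kappa$ and a finite $m$ such that both $z$ and $z+\kappa\lambda^my$ lie on the ruler. Thus $\theta$ would tie $p_\kappa(n,\infty)$ and $p_\kappa(n,m)$ with ruler points. Ruler points have the same value under $\theta$ and $\theta'$. The first tie would then give $x'=x$ and the second $y'=y$, a contradiction.

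Applied to the digit tests, the claim gives $x=\operatorname{val}(w)$ for some $w\in\Sigma^\omega$. Applied to the shift tests, with (3) and injectivity of $\operatorname{val}$, it shows that $w$ passes. By Lemma B.3(1), $x\in Z(C_0,\kappa)$. Its tie with $p_\kappa(\infty,\infty)$ gives $x'=x$.

Finally, suppose $w_i=0$ for all $i>m$, where $m\ge1$. Then $x+\kappa\lambda^m\in Z(C_0,\kappa)$ by Lemma B.3(1). Comparing this point with $p_\kappa(\infty,m)$ shows that $\operatorname{sign}(y-1)=\operatorname{sign}(y'-1)$. ∎

**Lemma B.5.** *Let $w$ pass. Let $I=[1,Y)$ if $w$ is endless, and $I=(1,Y)$ otherwise. Then the vectors $(1,\operatorname{val}(w),y)$, for $y\in I$, all order $X$ in the same way.*

*Proof.* Put $x=\operatorname{val}(w)$ and $\theta=(1,x,y)$. Since $\theta\in\Theta$, it suffices to compare points within one $X_j$.

*Hinges.* A difference of two points has the form $\pm(s\nu_i+t\nu_j)$ with $s,t\ge0$. The products $\theta\cdot\nu_i$ are nonnegative, and which of them vanish does not depend on $y\in I$. So the comparison does not depend on $y$.

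*Comparisons involving a ruler point.* The values of ruler points, and of probes with $m=\infty$, do not depend on $y$. Let $m$ be finite. The word $d=w^{(n)}$ is accepted by the test's checker. By (3), the probe has value

$$\operatorname{val}(d_1\cdots d_m)+\lambda^m(t+\kappa y),\qquad t=\operatorname{val}(d_{m+1}d_{m+2}\cdots)\in[0,K\lambda].$$

If $w$ is endless then $t>0$, because $d_i\ge w_i$. Hence, using (1), $\kappa<t+\kappa y<H\kappa$ for all $y\in I$. The probe stays in one hole as $y$ varies, so its comparisons with ruler points do not change.

*Two probes.* Their values differ by

$$k(1+x)(\lambda^n-\lambda^{n'})+\kappa y(\lambda^m-\lambda^{m'}).$$

If $m=m'$, this does not depend on $y$. Otherwise, with $j=\min(m,m')$, the absolute value of the second term lies in $\lambda^j[\kappa/2,\kappa Y)$. By (1), this interval is contained in $\lambda^j(2k\lambda,1)$. The first term is zero, or has absolute value in $\lambda^i[1,2k]$ for an integer $i$.

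These two ranges are disjoint: the latter lies above the former if $i\le j$, and below it if $i>j$. So the difference never vanishes on $I$, and by continuity its sign is constant. ∎

## C Proofs for Section 3 Results

### C.1 Upper Bounds

**Lemma C.1.** *If two reward functions order trajectories differently, they differ on a pair of eventually periodic trajectories.*

*Proof.* After exchanging the two functions if necessary, there are $\xi_1,\xi_2$ with $G(\xi_1)\le G(\xi_2)$ and $G'(\xi_1)>G'(\xi_2)$. The strict inequality survives any changes after a sufficiently late time. From that time on, continue $\xi_1$ so as to minimise $G$, and $\xi_2$ so as to maximise $G$. This preserves the weak inequality.

These continuations solve discounted deterministic control problems on the finite graph of possible transitions. They can therefore be chosen stationary, and hence eventually periodic. ∎

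*Proof of Theorem 3.1, upper bound.* Eventually periodic trajectories have computable rational feature sums. By Lemma C.1, $\theta\sim\theta'$ holds exactly when $\theta\cdot v$ and $\theta'\cdot v$ have the same sign for all $v$ in a computable sequence of rational vectors. This is an arithmetical condition on $\theta,\theta'$.

The advantages of the finitely many deterministic stationary policies are rational linear forms in $\theta$. Their signs determine the optimal actions in every state, and so determine $\pi_\star$ and $\Delta_\star$. Sufficiency is thus a universal quantification over $\theta,\theta'$ of an arithmetical condition. ∎

*Proof of Proposition 3.2.* We may assume $d=2$. We show that a witness $\theta\sim\theta'$ of insufficiency can be made rational without changing the signs of the advantage forms above.

Suppose $\theta,\theta'$ are linearly independent. Then all their nonzero nonnegative combinations induce the same order. If $\theta$ lies on a rational line through the origin, rescale it to a rational vector. Otherwise no nonzero advantage form vanishes at $\theta$, and we replace it by a nearby rational vector in the cone spanned by the original pair. Treat $\theta'$ likewise.

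Suppose instead that they are dependent. They are not positive multiples of each other, so both must tie all trajectories. By Lemma C.1, the vectors with this property form a rational subspace. The same rescaling or perturbation works inside that subspace.

For rational vectors, $\sim$ is a $\Pi^0_1$ condition and equality of $\Delta_\star$ is decidable. So insufficiency is $\Sigma^0_2$. ∎

### C.2 Lower Bounds

We turn a checker into an instance. Take a graph realising $X$, with all vertices reachable and no edges entering the root. Replace each edge by a path of $L$ edges. The first of these carries the label as its feature vector, and the others carry $0$. Vertices are states, the root is the initial state, and actions select outgoing edges. Surplus actions duplicate an existing edge of this graph.

Let $D=32Y$, and let $N>0$ and $\rho\in(0,1)$ be rational. Add two actions at the root, leading to absorbing states with zero features.

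- *Safe* has feature vector $g_0=(D+N/2,0,0)$.
- *Gamble* has two successors. With probability $\rho$ its feature vector is $g_1=(D,0,N)$, and otherwise it is $g_2=(D,0,0)$.

The feature sums of trajectories form the set $X\cup\{g_0,g_1,g_2\}$. Those of nonempty prefixes lie in the same set. For $\theta\in\Theta$, both outcomes of *gamble* and the outcome of *safe* are strictly better than every point of $X$. If also $y\ge1$, then

$$0<\theta\cdot v<\theta\cdot g_2<\theta\cdot g_0<\theta\cdot g_1\qquad(v\in X).$$

So the vectors in Lemma B.5 agree on all comparisons among trajectories and prefixes.

*Proof of Theorem 3.1, lower bound.* Take $Y=4$, $N=1$ and $\rho=1/2$. For $\theta=(1,x,y)$, the value of *gamble* minus that of *safe* is $(y-1)/2$. By Lemma B.1(2), it suffices to show that the instance is sufficient exactly when no endless word passes.

Suppose an endless word $w$ passes. By Lemma B.5, $(1,\operatorname{val}(w),1)\sim(1,\operatorname{val}(w),2)$. The policy $\pi_\star$ plays *safe* with positive probability under the first vector, and never under the second. So both $\pi_\star$ and $\Delta_\star$ differ.

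Suppose no endless word passes, and let $\theta\sim\theta'$. We show that $\pi_\star$ is the same for both. This is clear for positive multiples, so assume the conclusion of Lemma B.4.

From any state other than the root, the dynamics are deterministic. An action is optimal there exactly when it starts a best continuation. The trajectory order determines this, by prepending a fixed prefix.

At the root, there are two cases. If $\sigma=1$, only *safe* and *gamble* can be optimal, and they are ranked alike because $\operatorname{sign}(y-1)=\operatorname{sign}(y'-1)$. If $\sigma=-1$, both are strictly worse than all other actions. Those actions are deterministic, so the trajectory order again determines which are optimal. ∎

*Proof of Theorem 3.3.* Use the checker of Lemma B.1(1), an integer $Y>8/\varepsilon^2$, $N=4D/\varepsilon$ and $\rho=\varepsilon/8$.

Suppose $M$ does not halt, and let $w$ pass. The vectors $\theta=(1,\operatorname{val}(w),2)$ and $\theta'=(1,\operatorname{val}(w),8/\varepsilon^2)$ agree on all comparisons, and give all trajectories positive return. Under both, *safe* has value $D+N/2\in(N/2,N)$. *Gamble* has value $\varepsilon N/2$ under $\theta$, and $D+N/\varepsilon$ under $\theta'$. So the optimal policies play *safe* under $\theta$ and *gamble* under $\theta'$, and the vectors $\varepsilon$-conflict.

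Suppose $M$ halts. Then no word passes, so the instance is identifiable by Lemma B.4.

Now let $\theta,\theta'$ agree on comparisons of prefixes. By taking limits, they rank no pair of trajectories in strictly opposite ways. Hence all vectors on the open segment between them induce the same trajectory order. By identifiability, these are positive multiples of one vector, so $\theta$ and $\theta'$ are nonnegative multiples of it. If one of them is zero, the other ties all prefixes and hence all trajectories, so it is zero by identifiability. In every case, $\theta'$ is a positive multiple of $\theta$. ∎

*Proof of Corollary 3.4.* Given $M$, compute the instance of Theorem 3.3 and its description length $n$. Consider the statement that some $\varepsilon$-conflicting pair agrees on all comparisons of prefixes of length at most $f(n)$. There are finitely many such prefixes, and policy values and minimum returns are defined by Bellman equations. The statement is therefore a first-order sentence over the real field, and is decidable (Tarski, 1951).

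The sentence is true whenever $M$ does not halt. If it were false whenever $M$ halts, the halting problem would be decidable. So it is true for some halting $M$, whose instance has both required properties. ∎

## D Proofs for Section 4 Results

The upper bound in Theorem 4.1 follows as in Appendix C.1, with one feature per transition. For the lower bounds, fix a checker and construct $X$ with $Y=4$. Choose an integer $D$ with $\gamma(D+4)<D$, and put

$$g_0=(D+\tfrac12,0,0),\qquad g_1=(D,0,1),\qquad g_2=(D,0,0).$$

### D.1 The Environments

The actions are $0$ and $1$. The state set is $V\cup\{\bot,\bot',h_1,h_2,h_3\}$. The set $V$ contains the initial state $s_0$, states $v_1,v_2,v_3$, states $t_i,b_i$ for $i=0,1,2$, and further states added below.

In $E_0$, action $0$ leads from $s_0$ to $t_0$. Action $1$ leads to $t_1$ with probability $\rho$, and to $t_2$ otherwise. Afterwards both actions follow $t_i\to\bot\to\bot$.

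Each of $E_1,\dots,E_4$ is specified by a directed graph, with both actions moving to a uniformly random out-neighbour. Dynamics at unreachable states are arbitrary.

Let $S_1=V$, $S_2=V\cup\{\bot'\}$ and $S_3=V\cup\{\bot\}$. For $j=1,2,3$, the graph of $E_j$ has core edges and exit edges.

- The *core edges* are the loop at $s_0$, the edges $h_j\to s$ and $s\to h_j$ for all $s\in S_j$, and a set $T_j$ of edges within $S_j$.
- The *exit edges* of $E_1$ and $E_2$ are $t_i\to\bot$ and $\bot\to\bot$. Those of $E_3$ are $b_i\to\bot'$ and $\bot'\to\bot'$.

We begin by placing the following edges.

| Edges | Placed in |
|---|---|
| $s_0\to t_i$ | $T_1$ and $T_2$ |
| $s_0\to b_i$ | $T_1$ and $T_3$ |
| $b_i\to t_i$ | $T_2$ and $T_3$ |
| $b_i\to\bot'$ and $\bot'\to\bot'$ | $T_2$ |
| $t_i\to\bot$ and $\bot\to\bot$ | $T_3$ |

The graph of $E_4$ is a graph realising $X$, rooted at $s_0$, with each edge replaced by a path of $L\ge3$ edges. Its other vertices are new elements of $V$. The second edge of each path is *marked* with the original label and placed in $T_2$. All its other edges are placed in $T_1$. Section D.3 completes the sets $V$ and $T_j$.

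### D.2 Flat Rewards

Adding a constant to a reward function changes no trajectory order and no optimal action. We therefore normalise all reward functions so that $R(s_0,0,s_0)=0$.

Call $R$ *$j$-flat* if there is a function $\Psi_j$ on $S_j\cup\{h_j\}$, with $\Psi_j(s_0)=0$, such that

$$R(s,a,s')=\Psi_j(s)-\gamma\Psi_j(s')\tag{4}$$

for both actions on every core edge of $E_j$.

**Lemma D.1.** *Let $j\in\{1,2,3\}$, and suppose $R,R'$ order the trajectories of $E_j$ in the same way. If $R$ is $j$-flat, so is $R'$. Otherwise, $G'=cG$ on all trajectories of $E_j$, for some $c>0$.*

*Proof.* We first show that $R$ is $j$-flat exactly when every closed walk at $s_0$ of length at most five has return $0$, for all choices of actions. Such walks use only core edges, so flatness implies this condition by telescoping.

For the converse, let $\Psi_j(s)$ be the return of $s\to h_j\to s_0$, and $\Psi_j(h_j)$ that of $h_j\to s_0$, under action $0$. Given a core transition $(s,a,s')$, reach $s$ from $s_0$ in at most two steps. Return to $s_0$ either by the walk defining $\Psi_j(s)$, or by the given transition followed by the walk defining $\Psi_j(s')$. Both closed walks have return $0$, which gives (4). Also $\Psi_j(s_0)=0$, as its defining walk is closed.

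The sign of a closed walk's return is visible in the order: follow it by the zero loop forever, and compare with the zero loop alone. This proves the first assertion.

Now suppose $R$ is not $j$-flat. Padding with zero loops gives a closed walk $\alpha$ of length five with return $r\ne0$. Its return under $R'$ is $cr$ for some $c>0$. Let $\beta$ consist of five zero loops, and put $\mu=\gamma^5>1/2$.

The sums $z=\sum_{i\ge0}e_i\mu^i$ with $e_i\in\{0,1\}$ fill $[0,1/(1-\mu)]$. So for each $z$ in this interval, some infinite concatenation of $\alpha$ and $\beta$ has returns $rz$ and $crz$ under $R$ and $R'$.

Let $\xi$ be any trajectory of $E_j$. The return of $\alpha\beta^{m-1}\xi$ is $r+\mu^mG(\xi)$. For large $m$, this equals $rz$ for some $z$ in the interval. The resulting tie also holds under $R'$, so

$$cr+\mu^mG'(\xi)=crz=c\big(r+\mu^mG(\xi)\big).$$

Thus $G'(\xi)=cG(\xi)$. ∎

If $R$ is $1$-flat, extend $\Psi_1$ by zero and add $\gamma\Psi_1(s')-\Psi_1(s)$ to $R$. This preserves all trajectory returns and all flatness properties. We may therefore take $\Psi_1=0$. We then write $P=\Psi_2$ and $U=\Psi_3$, when these exist.

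### D.3 Imposing Linear Equations

Given $s,s'\in V$ and $i\ne j$, add a new state $e$ to $V$, and place $s\to e$ and $s'\to e$ in both $T_i$ and $T_j$. For a reward that is flat in all three environments, (4) forces

$$(\Psi_i-\Psi_j)(s)=\gamma(\Psi_i-\Psi_j)(e)=(\Psi_i-\Psi_j)(s').$$

Conversely, if the outer terms are equal, the potentials at $e$ can be chosen so that the two instances of (4) agree on the new edges. We can thus require any one of $P$, $U$ and $P-U$ to agree at two states. Taking $s'=s_0$ requires it to vanish at $s$.

This suffices for addition, by the classical construction of von Staudt from three families of parallel lines. Given $a,b,c\in V$, add new states $m_1,m_2,m_3$, and require

$$\begin{aligned}
&P(m_1)=P(a), && (P-U)(m_1)=0,\\
&P(m_2)=P(b), && U(m_2)=0,\\
&P(m_3)=P(c), && U(m_3)=U(m_1), && (P-U)(m_3)=(P-U)(m_2).
\end{aligned}$$

These conditions can be met exactly when $P(c)=P(a)+P(b)$. They place no restriction on $U$ at the old states. By clearing denominators and using repeated addition with auxiliary states, we can impose any finite homogeneous rational linear system on the values of $P$.

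Write $\theta=(P(v_1),P(v_2),P(v_3))$. We complete the construction by imposing

- $P(b_i)=-\theta\cdot g_i$ for $i=0,1,2$; and
- $P(s)=\theta\cdot\ell$ and $P(s')=0$ for each edge $s\to s'$ marked with $\ell$.

The shared edges in the table of §D.1 impose exactly

$$P(t_i)=0,\qquad U(b_i)=0,\qquad\gamma U(t_i)=-P(b_i).\tag{5}$$

Call $R$ *structured, with parameter $\theta$*, if it is flat in all three environments. Every $\theta\in\mathbb R^3$ occurs. Indeed, choose $P$ and $U$ satisfying the equations above, and define $R$ by (4) on core edges and by $0$ elsewhere. The definitions agree on every shared edge.

For a structured reward, telescoping (4) and using (5) gives the following returns.

| Environment | Trajectory | Return |
|---|---|---|
| $E_0$ | passes through $t_i$ | $\theta\cdot g_i$ |
| $E_1,E_2,E_3$ | never exits | $0$ |
| $E_1,E_2$ | exits from $t_i$ at time $T$ | $\gamma^{T-1}\,\theta\cdot g_i$ |
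| $E_3$ | exits from $b_i$ at time $T$ | $-\gamma^{T}\,\theta\cdot g_i$ |
| $E_4$ | follows a path with sum $v\in X$ | $\gamma\,\theta\cdot v$ |

### D.4 Proof of Theorem 4.1

**Lemma D.2.** *Suppose $R$ and $R'$ have the same data. Then either $G'=cG$ on the trajectories of $E_0$ for some $c>0$, or both rewards are structured, with parameters $\theta\sim_X\theta'$.*

*Proof.* By Lemma D.1, $R$ and $R'$ are flat in the same environments. Every trajectory of $E_0$ is a trajectory of both $E_1$ and $E_2$. So if flatness fails in either of these, Lemma D.1 gives the first alternative.

Suppose it fails only in $E_3$. Let $\xi$ be a trajectory of $E_0$, consisting of $s_0\to t_i$ followed by a path $\eta$. Consider two trajectories of $E_3$. The first, $\xi^+$, is $s_0\to b_i\to t_i$ followed by $\eta$. The second, $\xi^-$, is $s_0\to b_i\to\bot'\to\bot'\to\cdots$. Flatness in $E_1$ and $E_2$ gives $P(t_i)=0$ and

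$$G(\xi)=\gamma G(\eta),\qquad G(\xi^+)=\gamma P(b_i)+\gamma^2G(\eta),\qquad G(\xi^-)=\gamma P(b_i).$$

Thus $\gamma G(\xi)=G(\xi^+)-G(\xi^-)$, and likewise for $G'$. Lemma D.1 for $E_3$ again gives the first alternative.

In the remaining case both rewards are structured, and the order in $E_4$ gives $\theta\sim_X\theta'$. ∎

**Lemma D.3.** *Let $w$ pass, and let $I$ be as in Lemma B.5. All structured rewards with parameters $(1,\operatorname{val}(w),y)$, for $y\in I$, have the same data.*

*Proof.* For $E_4$, this is Lemma B.5. For the other environments, note that

$$D=\theta\cdot g_2<\theta\cdot g_0<\theta\cdot g_1<D/\gamma.$$

So the numbers $\gamma^T\theta\cdot g_i$ are positive, and their order is determined by $T$ and $i$, independently of $y$. The table of returns completes the proof. ∎

For a structured reward, only the choice at $s_0$ affects the return in $E_0$. The value of action $1$ minus that of action $0$ is $\theta\cdot(-\tfrac12,0,\rho)$.

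*Proof of Theorem 4.1(1).* Take $\rho=1/2$. If an endless word passes, Lemma D.3 with $y=1$ and $y=2$ gives two rewards with the same data and different $\Delta_\star$.

Suppose no endless word passes, and let $R,R'$ have the same data. Under the first alternative of Lemma D.2, they have the same optimal actions at every reachable state of $E_0$. Under the second, Lemma B.4 shows that $\theta\cdot(-\tfrac12,0,\tfrac12)$ and $\theta'\cdot(-\tfrac12,0,\tfrac12)$ have the same sign. In both cases $\Delta_\star$ agrees. Lemma B.1(2) now gives $\Pi^1_1$-hardness. ∎

*Proof of Theorem 4.1(2).* Take $\rho=1/4$ and the checker of Lemma B.1(1). If $M$ halts, no word passes. Lemmas D.2 and B.4 then show that normalised rewards with the same data have positively proportional returns in $E_0$.

If $M$ does not halt, apply Lemma D.3 with $y=3/2$ and $y=3$. The two rewards have the same data. Action $1$ is worse than action $0$ by $1/8$ under the first, and better by $1/4$ under the second. They therefore induce opposite, nontrivial orders on the policies of $E_0$. ∎
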